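# ON THE RELATIVE SPEED OF CYCLIC AND RANDOMIZED BLOCK COORDINATE DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare cyclic and randomized block selection for minimizing a convex quadratic plus a separable convex function, and we determine the ratio of their speeds on slowly converging problems. For every Hessian whose small eigenvalues have sufficiently delocalized eigenvectors, and for almost every order, $k$ epochs of cyclic coordinate minimization match $2k$ epochs of the randomized method. This holds uniformly over separable constraints, regularizers, and starting points. For a Hessian with an arbitrary limiting spectrum in generic coordinates, we find the corresponding factor for $p$ blocks and the exact correction caused by a large null space. The correction is governed by a probability measure built from the free cumulants of the spectrum and the Bernoulli numbers, and it can reverse the comparison. In weakly regularized Gaussian ridge regression with more variables than observations, the cyclic method is faster precisely when their ratio is below $1.6665\ldots$.

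**Key words.** block descent methods, cyclic order, randomized methods, rate of convergence, subgradient flow, free probability

**AMS subject classifications.** 90C25, 90C20, 65F10, 60B20

## 1. Introduction.

Block coordinate descent methods update one block of variables at a time, and the oldest selection rule visits the blocks in a fixed cyclic order. On a quadratic this gives the Gauss–Seidel method, for which Young [25] proved that one sweep is worth two Jacobi steps when the matrix is consistently ordered. The main alternative is to draw the blocks independently at random. Nesterov [16] obtained global efficiency estimates for the randomized rule, and Beck and Tetruashvili [1] obtained them for the cyclic rule, with a larger constant. That constant was later reduced [11, 21], and Oswald and Zhou [19] studied how much reordering can improve it. Sun and Ye [22] showed, however, that in dimension $n$ the cyclic method can be slower by a factor of order $n^2$.

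Computations usually point the other way. In [1] the cyclic method gave the lowest objective value on 594 of 600 random least squares problems, by a margin that grew with the number of blocks. Explanations exist for special classes. Gürbüzbalaban, Ozdaglar, Parrilo, and Vanli [10] proved a gain of at least two over the randomized rule for a class of consistently ordered M-matrices. Yu and Diakonikolas [26] used tight bounds for the Kaczmarz method to identify instances on which the cyclic order wins. For random data, independent sampling was analyzed exactly in [20]. De Sa, Ahle, Bulatov, and Ré [6] showed by free probability that a fixed order improves the loss by a factor $\sqrt2$ on square isotropic Gaussian data. These comparisons concern linear iterations on particular families of matrices.

The aim of this paper is to find the general law behind both the favorable experiments and the unfavorable examples.

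Section 2 describes the model and the two methods. In section 3 we compare each method with the subgradient flow of the objective. In section 4 we prove that cyclic coordinate minimization follows this flow twice as fast as the randomized method. The matrix is deterministic and subject only to a delocalization condition, and the separable convex term is arbitrary. We also compute the factor for $p$ blocks in generic coordinates, which accounts for the experiment in [1]. Section 5 treats Hessians with a large null space, where delocalization fails. After a small regularization the factor $2$ becomes $2/(1+4t^2)$, where $t$ is the edge of an explicit measure determined by the spectrum. In particular, the slowdown found by Sun and Ye is typical for some spectra. We end with a formula for the rate at an arbitrary condition number.

Norms are Euclidean or spectral, and $\operatorname{Re}A=(A+A^*)/2$. For random matrices, $o(1)$ means that the norm tends to zero in probability. The letter $C$ denotes constants that depend at most on positive upper and lower bounds for the parameters $\omega,\gamma,\eta$ introduced below.

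## 2. Problem formulation and basic setting.

We consider the problem

$$
\min_{x\in\mathbb R^n} F(x)=f(x)+g(x),\qquad f(x)=\tfrac12x^THx-b^Tx,\qquad g(x)=\sum_{i=1}^p g_i(x(i)),
$$

where $x(1),\dots,x(p)$ are the blocks of $x$. We assume the following:

- $H$ is symmetric positive semidefinite, and each $g_i$ is proper, closed, and convex.
- The optimal value $F^*$ and the initial gap $\Delta=F(x_0)-F^*$ are finite.

Let $P_i$ be the coordinate projection onto block $i$, and put $L=\|H\|$ and $L_{\max}=\max_i\|P_iHP_i\|$. The stepsize $\omega>0$ satisfies

$$
\gamma:=\frac1\omega-\frac{L_{\max}}2>0 .
$$

A *step on block $i$* replaces $x(i)$ by $\operatorname{prox}_{\omega g_i}(x(i)-\omega\nabla_if(x))$. By the block descent lemma, it lowers $F$ by at least $\gamma$ times the squared length of the step.

**The cyclic method.** Obtain $x_{k+1}$ from $x_k$ by steps on blocks $1,\dots,p$, in this order.

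**The randomized method.** Set $\tilde x_0=x_0$. Obtain $\tilde x_{k+1}$ from $\tilde x_k$ by $p$ steps on independent, uniformly distributed blocks.

In both cases $k$ counts epochs. When the $g_i$ are indicator functions, the cyclic method is the block coordinate gradient projection method of [1]. When $p=n$, $H_{ii}=1$, and $\omega=1$, each step is an exact coordinate minimization.

Define

$$
H_<=\sum_{i>j}P_iHP_j,\qquad M=\omega^{-1}I+H_< .
$$

Then $\operatorname{Re}M\succeq\gamma I+H/2$. The optimality conditions of the steps in one cycle read

$$
-(M-H)(x_{k+1}-x_k)\in\partial F(x_{k+1}). \tag{2.1}
$$

Our reference curve is the subgradient flow $y'(t)\in-\partial F(y(t))$, $y(0)=x_0$, with $y'$ the right derivative. It is classical [2, Chapter 3] that the flow exists, that $\|y'\|$ is nonincreasing, and that $F(y(s))-F(y(t))=\int_s^t\|y'\|^2$. Consequently,

$$
\|y'(t)\|^2\le\Delta/t,\qquad \int_0^t\|y'\|\le\sqrt{t\Delta}. \tag{2.2}
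$$

Integrating the subgradient inequality gives, for $h>0$ and every $x$,

$$
\|y(t+h)-x\|^2-\|y(t)-x\|^2\le 2h\,\bigl(F(x)-F(y(t+h))\bigr). \tag{2.3}
$$

When $g=0$ we also compare iteration counts. Fix $\varepsilon\in(0,1)$. Let $N_{\rm cyc}$ be the least $k$ such that $F(x_k)-F^*\le\varepsilon\Delta$ for every $x_0$, and define $N_{\rm rand}$ in the same way using $\mathbb EF(\tilde x_k)$. If $\lambda$ is the smallest positive eigenvalue of $H$, then

$$
\sup_{x_0}\frac{F(y(t))-F^*}{\Delta}=e^{-2\lambda t}. \tag{2.4}
$$

## 3. Comparison with the subgradient flow.

The first lemma says that a sequence which nearly satisfies (2.3) stays near the flow. The technique comes from the error analysis of the implicit Euler scheme [18].

LEMMA 3.1. *Let $h>0$, let $J\ge1$ be an integer, let $\sigma\ge1/J$, and put $y_j=y(jh)$. Let $z_0=x_0,z_1,\dots,z_J$ be random points with $F(z_j)$ nonincreasing. Suppose that, for every $v\in\operatorname{dom}F$,*

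$$
\frac{\mathbb E\|z_{j+1}-v\|^2-\mathbb E\|z_j-v\|^2}{2h}\le F(v)-\mathbb EF(z_{j+1})+e_j(v), \tag{3.1}
$$

*where $\sum_{j<J}e_j(y_{\min\{j,m\}})\le\sigma J\Delta$ for all $0\le m\le J$. Then*

$$
\mathbb E\|z_J-y_J\|^2\le4\sigma Jh\Delta,\qquad |\mathbb EF(z_J)-F(y_J)|\le6\sqrt\sigma\,\Delta .
$$

*Proof.* For $j<m$, combine (3.1) at $v=y_j$ with (2.3) at $t=jh$, $x=z_{j+1}$. For $j\ge m$, use (3.1) at $v=y_m$. Summation and monotonicity yield

$$
\frac{\mathbb E\|z_J-y_m\|^2}{2h}+(J-m)\bigl(\mathbb EF(z_J)-F(y_m)\bigr)\le\Delta+\sigma J\Delta\le2\sigma J\Delta. \tag{3.2}
$$

The choice $m=J$ proves the first claim. By convexity and (2.2), it follows that

$$
\mathbb EF(z_J)-F(y_J)\ge-\|y'(Jh)\|\;\mathbb E\|z_J-y_J\|\ge-2\sqrt\sigma\,\Delta .
$$

For the upper bound we may assume $\sigma\le1/16$, since both values lie in $[F^*,F^*+\Delta]$. Take $J-m=\lceil\sqrt\sigma J\rceil\le2\sqrt\sigma J\le J/2$. Then (3.2) gives $\mathbb EF(z_J)-F(y_m)\le2\sqrt\sigma\Delta$, and (2.2) gives $F(y_m)-F(y_J)\le(J-m)\Delta/m\le4\sqrt\sigma\Delta$. ∎

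**3.1. The randomized method.** The randomized method advances along the flow by $\omega$ units of time per epoch, whatever the matrix.THEOREM 3.2 (speed of the randomized method). *For every $k\ge1$,*

$$
\mathbb E\|\tilde x_k-y(\omega k)\|^2\le C\Delta,\qquad|\mathbb EF(\tilde x_k)-F(y(\omega k))|\le C\Delta/\sqrt k .
$$

*Proof.* We follow the usual one-step estimate; see [14]. Let $z_j$ be the point after $j$ block steps, and condition on $z_j=x$. Put $\hat x=\operatorname{prox}_{\omega g}(x-\omega\nabla f(x))$ and $d=\hat x-x$, so that $z_{j+1}=x+P_id$ for a uniform $i$. The expected decrease $\delta_j=F(x)-\mathbb EF(z_{j+1})$ satisfies

$$
p\delta_j\ge g(x)-g(\hat x)-\langle\nabla f(x),d\rangle-\tfrac12L_{\max}\|d\|^2\ge\gamma\|d\|^2 .
$$

The optimality condition for $\hat x$ and the convexity of $f$ give

$$
\begin{aligned}
\frac{\|\hat x-v\|^2-\|x-v\|^2}{2\omega}&\le g(v)-g(\hat x)+\langle\nabla f(x),v-\hat x\rangle\\
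&\le F(v)-F(x)+p\delta_j+\tfrac12L_{\max}\|d\|^2\le F(v)-F(x)+\frac{p\delta_j}{\omega\gamma}.
\end{aligned}
$$

The left side equals $\frac p{2\omega}(\mathbb E\|z_{j+1}-v\|^2-\|x-v\|^2)$. Thus (3.1) holds with $h=\omega/p$ and $e_j=p\,\mathbb E\delta_j/(\omega\gamma)$. Since $\sum_j\mathbb E\delta_j\le\Delta$, Lemma 3.1 applies with $J=kp$ and $\sigma=1/(\omega\gamma k)$. ∎

In view of (2.4), when $g=0$ we obtain

$$
N_{\rm rand}\sim\frac{\log(1/\varepsilon)}{2\omega\lambda}\qquad\text{as }\lambda\to0. \tag{3.3}
$$

**3.2. The cyclic method.** Viewing relaxation as time stepping goes back to Garabedian [9]. The difficulty is that the matrix in (2.1) is far from a multiple of the identity. The next result shows that only its compression to the eigenspace of the small eigenvalues matters, even when $g$ is nonsmooth.

THEOREM 3.3 (speed of the cyclic method). *Let $\eta,\beta>0$, and let $\Pi$ be the spectral projection of $H$ for the interval $[0,\beta]$. Put*

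$$
D=M-H-\eta I,\qquad \sigma=\|\Pi D\Pi\|+\frac{\|D\|}{\sqrt{k\beta}}+\frac1k .
$$

*Then*

$$
\|x_k-y(k/\eta)\|^2\le C\sigma k\Delta,\qquad|F(x_k)-F(y(k/\eta))|\le C\sqrt\sigma\,\Delta .
$$

*Proof.* Let $d_j=x_{j+1}-x_j$. By (2.1),

$$
F(x_{j+1})-F(v)\le-\langle(\eta I+D)d_j,\,x_{j+1}-v\rangle .
$$

Hence (3.1) holds with $h=1/\eta$ and $e_j(v)=-\langle Dd_j,x_{j+1}-v\rangle$. Fix $m\le k$, and put $w_j=x_{j+1}-y_{\min\{j,m\}}$ and $w_{-1}=0$. We must bound $\sum_{j<k}\langle Dd_j,w_j\rangle$.

Since $\sum_j\|d_j\|^2\le\Delta/\gamma$, (2.2) shows that the quantities $\sum_{j<k}\|d_j\|$, $\sum_{j<k}\|w_j-w_{j-1}\|$, and $\max_{j<k}\|w_j\|$ are all at most $R=C\sqrt{k\Delta}$.

If $F(x),F(x')\le F(x_0)$, then evaluating $F$ at the midpoint gives $(x-x')^TH(x-x')\le8\Delta$. With $\Pi^\perp=I-\Pi$ and $a_j=\Pi^\perp(x_j-x_0)$, it follows that $\|a_j\|$ and $\|\Pi^\perp w_j\|$ are at most $r=\sqrt{8\Delta/\beta}$.

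Now split

$$
\langle Dd_j,w_j\rangle=\langle D\Pi d_j,\Pi w_j\rangle+\langle Dd_j,\Pi^\perp w_j\rangle+\langle D(a_{j+1}-a_j),\Pi w_j\rangle .
$$

The sums of the first two terms are bounded in absolute value by $\|\Pi D\Pi\|R^2$ and $\|D\|Rr$. Summation by parts turns the sum of the third into

$$
\langle Da_k,\Pi w_{k-1}\rangle-\sum_{j<k}\langle Da_j,\Pi(w_j-w_{j-1})\rangle ,
$$

whose absolute value is at most $2\|D\|Rr$. The total is at most $C\sigma k\Delta$, and Lemma 3.1 applies with $J=k$. ∎

## 4. The factor of two.

**4.1. Arbitrary matrices.** In this subsection $p=n\ge2$, $\omega\in(0,2)$, and $H$ is any positive semidefinite matrix with unit diagonal. This normalization amounts to using the stepsize $\omega/H_{ii}$ for coordinate $i$. The order of the coordinates is drawn uniformly at random once and is then kept fixed.

Put $K=(H_<-H_<^T)/2$ and $\eta=1/\omega-1/2$. Since $H_<=(H-I)/2+K$, we have

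$$
D=K-H/2. \tag{4.1}
$$

For $\beta\in(0,1]$ and $\Pi$ as in Theorem 3.3, we measure delocalization by the largest leverage score

$$
\ell=\max_i\Pi_{ii}.
$$

LEMMA 4.1. *With probability at least $1-3/n$,*

$$
\|K\|\le CL\log n,\qquad\|\Pi K\Pi\|\le CL\sqrt\ell\,\log^2n .
$$

*Proof.* We randomize the dyadic splitting of the triangular projection [12]. Give each coordinate $i$ independent uniform signs $\xi_{i1},\xi_{i2},\dots$, and order the coordinates lexicographically. With probability at least $1-1/n$, the first $\bar d=\lceil3\log_2n\rceil$ signs distinguish all coordinates.

Let $N=H-I$. Obtain $N_d$ from $N$ by keeping the entry $(i,j)$ only if $i$ and $j$ have the same first $d-1$ signs. This is a block diagonal part of $N$, so $\|N_d\|\le L$. With $E_d=\operatorname{diag}(\xi_{1d},\dots,\xi_{nd})$, comparison of entries gives

$$
K=\frac14\sum_{d\le\bar d}(E_dN_d-N_dE_d).
$$

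The first bound follows.

Fix $d$, and let $v_i$ and $w_i$ be the $i$th columns of $\Pi$ and $\Pi N_d$. Given the signs of $i$, we have $w_i=\sum_{j\ne i}\chi_jH_{ji}v_j$ with independent Bernoulli variables $\chi_j$ of mean $2^{1-d}$. The mean of $w_i$ is $2^{1-d}(H-I)v_i$, whose norm is at most $\sqrt\ell$. Moreover,

$$
\sum_jH_{ji}^2\|v_j\|^2\le\ell\,(H^2)_{ii}\le\ell L .
$$

By the bounded differences inequality, $\|w_i\|^2\le C\ell L\log n$ for all $i$ and $d$, with probability at least $1-1/n$.

Condition on the first $d-1$ signs of all coordinates. Then $\Pi E_dN_d\Pi=\sum_i\xi_{id}v_iw_i^T$ is a matrix Rademacher series. Its norm exceeds $s$ with probability at most $2ne^{-s^2/(2V)}$ [23], where

$$
V=\max\Bigl\{\Bigl\|\sum_i\|w_i\|^2v_iv_i^T\Bigr\|,\ \Bigl\|\sum_i\|v_i\|^2w_iw_i^T\Bigr\|\Bigr\}\le\max\Bigl\{\max_i\|w_i\|^2,\ \ell L^2\Bigr\}.
$$

Take $s=CL\sqrt\ell\log n$ and sum over $d$. ∎

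We can now state the first main result.

THEOREM 4.2 (the factor of two). *With probability at least $1-3/n$ over the order, the following holds simultaneously for all $b$, $g$, $x_0$, and $k\ge1$. If*

$$
k'=\Bigl\lceil\frac{2k}{2-\omega}\Bigr\rceil,\qquad\sigma_k=L\sqrt\ell\,\log^2n+\beta+\frac{L\log n}{\sqrt{k\beta}},
$$

*then*

$$
|F(x_k)-\mathbb EF(\tilde x_{k'})|\le C\sqrt{\sigma_k}\,\Delta,\qquad\mathbb E\|x_k-\tilde x_{k'}\|^2\le C\sigma_kk\Delta .
$$

*For exact coordinate minimization, $k'=2k$.*

*Proof.* By (4.1) and Lemma 4.1, Theorem 3.3 compares $x_k$ with $y(k/\eta)$, with $\sigma\le C\sigma_k$. Theorem 3.2 compares $\tilde x_{k'}$ with $y(\omega k')$. The two times differ by at most $\omega$, and (2.2) bounds the effect of this difference. ∎

COROLLARY 4.3. *Let $g=0$. Consider a sequence of matrices and cutoffs with $n\to\infty$, $\beta\to0$, $L\sqrt\ell\log^2n\to0$, and $L\sqrt{\lambda/\beta}\,\log n\to0$. Then $N_{\rm rand}/N_{\rm cyc}\to2/(2-\omega)$ in probability.*

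*Proof.* If $k\lambda\to u\in(0,\infty)$, then $\sigma_k\to0$. By Theorem 3.3 and (2.4), the worst relative gap of the cyclic method tends to $e^{-2u/\eta}$. The gap is monotone in $k$, so $N_{\rm cyc}\sim\eta\log(1/\varepsilon)/(2\lambda)$. Now use (3.3). ∎

*Remark* 4.1. The event in Theorem 4.2 does not depend on the starting point. The theorem can therefore be restarted at any iterate, with $\Delta$ replaced by the current gap.

*Example* 4.1. Let $H$ be the normalized Laplacian of any connected graph with degrees $d_i\le d_{\max}$, so that $L\le2$. Let $v$ be a unit vector in the range of $\Pi$, and put $u_i=v_i/\sqrt{d_i}$ and $r=\lceil\beta^{-1/2}\rceil$. Then $\|u\|\le1$ and $\sum_{\text{edges}}(u_i-u_j)^2\le\beta$.

If $|u_j|\ge|u_i|/2$ for all $j$ within distance $r$ of $i$, then $u_i^2\le4/\min\{r,n\}$. Otherwise, the Cauchy–Schwarz inequality along a path gives $u_i^2\le4r\beta$. Hence $\ell\le8d_{\max}(\sqrt\beta+1/n)$. Choosing $\beta=k^{-2/3}$ gives

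$$
\sigma_k\le C\sqrt{d_{\max}}\,\bigl(k^{-1/6}+n^{-1/2}\bigr)\log^2n .
$$

Thus, after polylogarithmically many epochs, the factor of two holds on every connected graph of bounded degree. No consistent ordering is needed, and $g$ may encode an obstacle, an $l_1$ penalty, or any other separable convex term.

**4.2. Blocks in generic coordinates.** We say that $H$ is *generic with spectrum $\mu$* if $H=Q\Lambda Q^T$, where:

- $Q$ is Haar distributed on the orthogonal group;
- $\Lambda=\Lambda_n\succeq0$ is deterministic and diagonal, with bounded norm;
- the eigenvalue distribution of $\Lambda_n$ converges weakly to a probability measure $\mu$ of mean $1$.

Either $p\ge2$ is fixed and the blocks have sizes $n/p+O(1)$, or $p=n$. The stepsize is fixed, and $\gamma$ is assumed to stay bounded away from zero with probability tending to one. By the next lemma, for $p=n$ this just means $\omega<2$.

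We write $A_{<,q}$ for the strictly block lower triangular part of $A$ with respect to $q$ consecutive blocks of sizes $n/q+O(1)$.

LEMMA 4.4. (a) *Let $Y$ be a fixed real $d\times d$ matrix, and let $V$ be a uniformly distributed $d\times m$ matrix with orthonormal columns. With probability at least $1-2e^{-s}$,*

$$
\Bigl\|V^TYV-\frac{\operatorname{tr}Y}dI\Bigr\|\le C\|Y\|\sqrt{\frac{m+s}d}.
$$

(b) *Let $A=QYQ^T$ with $Y=Y_n$ deterministic and symmetric, and fix $q\ge1$. With probability tending to one,*

$$
\|A_{<,n}-A_{<,q}\|\le C\|Y\|q^{-1/2},\qquad\max_i\Bigl|A_{ii}-\frac{\operatorname{tr}Y}n\Bigr|\le C\|Y\|\sqrt{\frac{\log n}n}.
$$

*In particular, $\|A_{<,n}\|\le C\|Y\|$.*

*Proof.* For unit vectors $u,v$, the function $V\mapsto u^TV^TYVv$ is $2\|Y\|$-Lipschitz and has mean $\langle u,v\rangle\operatorname{tr}Y/d$. By concentration on the orthogonal group [15, Chapter 5], it deviates from its mean by more than $a\|Y\|$ with probability at most $2e^{-cda^2}$, where $c>0$ is absolute. A union bound over two $1/4$-nets of size $9^m$ proves (a).

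For (b), apply (a) with $s=3\log n$ to the principal submatrices indexed by all intervals. Bisect each of the $q$ blocks repeatedly. The part of $A_{<,n}-A_{<,q}$ created at level $l$ is a direct sum of off-diagonal submatrices, so its norm is at most $C\|Y\|(2^{-l}/q+\log n/n)^{1/2}$. Sum over the $O(\log n)$ levels. ∎

THEOREM 4.5 (the factor for $p$ blocks). *Let $H$ be generic with spectrum $\mu$, where $\mu(\{0\})=0$, and put*

$$
\eta_p=\frac1\omega-\frac12\Bigl(1-\frac1p\Bigr).
$$

*If $k=k_n\to\infty$, then*

$$
\sup_{b,g,x_0}\frac{|F(x_k)-F(y(k/\eta_p))|}{\Delta}\to0\quad\text{in probability}.
$$

*Thus one cyclic epoch is worth $1/(\omega\eta_p)$ randomized epochs. If $g=0$ and $\lambda\to0$, then $\omega\eta_pN_{\rm rand}/N_{\rm cyc}\to1$ in probability.*

*Proof.* Take $\beta=k^{-1/2}$ and write $\Pi=VV^T$, where $V$ consists of $m=o(n)$ columns of $Q$. The norm of $D$ is bounded with probability tending to one. By Theorem 3.3, it suffices to show that $V^TH_<V=-\frac12(1-1/p)I+o(1)$.

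Let $p$ be fixed. Lemma 4.4(a) gives $V^TP_iV=I/p+o(1)$. Given $V$, the restriction of $H$ to the range of $\Pi^\perp$ is uniformly rotated, and its normalized trace tends to $1$. The columns of all the matrices $\Pi^\perp P_jV$ span a subspace of dimension $o(n)$ that is determined by $V$. A second use of Lemma 4.4(a) therefore gives, for $i\ne j$,

$$
V^TP_iHP_jV=V^TP_i\Pi^\perp P_jV+o(1)=-p^{-2}I+o(1).
$$

Sum over the $p(p-1)/2$ pairs $i>j$. For $p=n$, apply this with $q$ blocks, use Lemma 4.4(b), and let $q\to\infty$. The iteration counts follow as in Corollary 4.3. ∎

*Example* 4.2. The scaled experiment of [1] is least squares with a square Gaussian matrix. After normalization and conditioning on the eigenvalues, Theorem 4.5 applies, with $L\to4$ and block Lipschitz constants tending to $(1+p^{-1/2})^2=1/\omega$. The gradient method is the case $p=1$ of Theorem 3.2. The limiting speed ratios are as follows.

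| $p$ | cyclic / randomized | cyclic / gradient |
|---|---|---|
| 2 | 1.09 | 1.50 |
| 5 | 1.24 | 2.36 |
| 20 | 1.46 | 3.91 |

As an informal check, consider the run with $p=5$ in [1, Table 3.1]. Between iterations 500 and 1000 the errors decay roughly like $1/k$, so ratios of errors estimate ratios of speeds. The reported values give $1.16$–$1.22$ against the randomized methods and $2.45$ against the gradient method.

## 5. Hessians with a large null space.

When $\mu$ has an atom at zero, the leverage scores are no longer small and the compression of $K$ does not vanish. We now compute its effect. Throughout this section $g=0$. One cycle then multiplies the vector $r=H^{1/2}(x-x^*)$, for which $F-F^*=\|r\|^2/2$, by

$$
S=I-H^{1/2}M^{-1}H^{1/2}.
$$

**5.1. Two auxiliary results.** The first is a linear counterpart of Theorem 3.3 that allows a nonscalar comparison matrix. Part (b) is a Chernoff-type estimate in the spirit of [3].

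LEMMA 5.1. *Let $H\succeq0$, $a\ge1$, and $k\ge2$. Let $M,M'$ be any matrices with real parts at least $\gamma I$ and norms at most $a\gamma$. Put $G_M=H^{1/2}M^{-1}H^{1/2}$ and $Z=(\gamma I+kH)^{-1/2}$.*

(a) $\|e^{-kG_M}-e^{-kG_{M'}}\|\le Ca^3\|Z(M-M')Z\|$.

(b) *If $\operatorname{Re}M\succeq\gamma I+H/2$, then $\|(I-G_M)^k-e^{-kG_M}\|\le Ca^2/k$.*

*Proof.* For a complex unit vector $v$, put $u=M^{-1}H^{1/2}v$ and $z=v^*G_Mv=(Mu)^*u$. Then $|z|\le a\gamma\|u\|^2\le a\operatorname{Re}z$. So the numerical ranges of $G=kG_M$ and $G'=kG_{M'}$ lie in the sector $\Sigma=\{z:|z|\le a\operatorname{Re}z\}$.

(a) We have $J:=(I+G)^{-1}=I-kH^{1/2}(M+kH)^{-1}H^{1/2}$, and similarly for $J'$. Since $\operatorname{Re}Z(M+kH)Z\succeq I$ and $\|\sqrt kH^{1/2}Z\|\le1$, the resolvent identity gives

$$
\|J-J'\|\le\|Z(M-M')Z\| .
$$

Consider the contour $z=-1+re^{\pm i\psi}$, $r\ge0$, where $\cos\psi=1/(2a)$. On it $|z|-a\operatorname{Re}z\ge(1+|z|)/2$, so $\operatorname{dist}(z,\Sigma)\ge(1+|z|)/(4a)$. Hence $\|(I+G)(z-G)^{-1}\|\le5a$, and likewise for $G'$. From $G-G'=(I+G)(J'-J)(I+G')$ we get

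$$
\|(z-G)^{-1}-(z-G')^{-1}\|\le25a^2\|J-J'\| .
$$

The integral of $|e^{-z}|$ along the contour is $4ea$. Cauchy's formula proves (a).

(b) Now $2\operatorname{Re}z\ge2\gamma\|u\|^2+\|G_Mv\|^2\ge2|z|/a+|z|^2$. Thus $|1-z|$ and $|e^{-z}|$ are at most $e^{-|z|/a}$, and

$$
|(1-z)^k-e^{-kz}|\le\tfrac12k|z|^2e^{-(k-1)|z|/a}\le Ca^2/k .
$$

For an entire function $\varphi$, the norm of $\varphi(G_M)$ is at most $1+\sqrt2$ times the maximum of $|\varphi|$ on the numerical range [5]. This proves (b). ∎

We use the language of free probability [17]. A family of matrices *converges strongly* if the normalized traces and the norms of all $*$-polynomials in it converge to those of a family in a $C^*$-algebra with a faithful tracial state $\tau$.

LEMMA 5.2. *Let $Y_n$ be a strongly convergent family of deterministic real symmetric matrices, and let $P_1,\dots,P_q$ be the projections onto $q$ blocks of sizes $n/q+O(1)$. Put $\zeta=e^{2\pi i/q}$ and $U=\sum_a\zeta^aP_a$. Then $(QY_nQ^T,P_1,\dots,P_q)$ converges strongly in probability, and the limits of the $q$ families $U^jQY_nQ^TU^{-j}$, $0\le j<q$, are free.*

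*Proof.* Convergence of traces, with the limit of $QY_nQ^T$ free from the limits of the $P_a$, is the asymptotic freeness theorem for Haar orthogonal matrices [4].

For norms we use the following theorem [8, section 4.2]: independent GOE matrices together with a strongly convergent deterministic family converge strongly. An off-diagonal $n\times n$ corner $\Gamma$ of a $2n\times2n$ GOE matrix has independent Gaussian entries. The projections $Q^T(P_1+\dots+P_a)Q$, $a<q$, have the same joint law as the projections onto the ranges of $\Gamma(P_1+\dots+P_a)$. The nonzero singular values of these matrices stay bounded away from zero. So the projections are fixed continuous functions of $\Gamma(P_1+\dots+P_a)\Gamma^T$, and strong convergence follows.

Finally, the limit $u$ of $U$ satisfies $\tau(u^j)=0$ for $0<|j|<q$. An alternating product of centered elements of the conjugated families is thus an alternating product of centered elements of two free algebras. Its trace is zero. ∎

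**5.2. The exact speed ratio.** Let $p=n$, $\omega\in(0,2)$, and $\eta=1/\omega-1/2$. We consider

$$
H=Q(\Lambda+\delta I)Q^T,\qquad\delta=\delta_n\ge0,\quad\delta_n\to0,
$$

where $Q\Lambda Q^T$ is generic with spectrum $\mu$. We assume that:

- $\theta:=\mu(\{0\})>0$ and $\dim\ker\Lambda=\theta n+o(n)$;
- there are *no outliers*, that is, the largest distance from an eigenvalue of $\Lambda$ to $\operatorname{supp}\mu$ tends to zero.

Let $\beta=\beta_n\to0$ be positive and at least this distance. Let $\mathcal V$ be the span of the columns of $Q$ whose eigenvalues in $\Lambda$ are at most $\beta$, and let $\Pi$ be the projection onto $\mathcal V$. Then $\dim\mathcal V/n\to\theta$. Put $H'=H\Pi^\perp$, and let $K_{\mathcal V}$ be the compression of $(H'_<-H_<'^T)/2$ to $\mathcal V$.

Write $\kappa_r$ for free cumulants and $B_r$ for the Bernoulli numbers.

LEMMA 5.3. *There is a symmetric, compactly supported probability measure $\nu$ with*

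$$
\kappa_r(\nu)=\theta^{\,r-1}\,\frac{|B_r|}{r!}\,\kappa_r(\mu),\qquad r=2,4,6,\dots . \tag{5.1}
$$

*In probability, the eigenvalue distribution of $iK_{\mathcal V}$ converges to $\nu$, and $\|K_{\mathcal V}\|\to t:=\max\operatorname{supp}\nu$.*

*Proof.* Fix $q$, and let $K_q=(H'_{<,q}-H_{<,q}'^T)/2$ and $c_j=\frac1{2q}\cot\frac{\pi j}q$. The finite Fourier expansion of the sawtooth function gives, for $1\le a,a'\le q$,

$$
\tfrac12\operatorname{sgn}(a-a')=\frac{a-a'}q-i\sum_{j=1}^{q-1}c_j\zeta^{j(a-a')}.
$$

With $X=\sum_a(a/q)P_a$, this means

$$
K_q=XH'-H'X-i\sum_{j=1}^{q-1}c_jU^jH'U^{-j}.
$$

Since $H'\Pi=0$, the commutator vanishes after compression to $\mathcal V$.

By the absence of outliers, the commuting pair $(H',\Pi)$ converges strongly to a pair $(h_0,e)$, where $h_0$ has law $\mu$ and $e$ is a projection of trace $\theta$. By Lemma 5.2, $i\Pi K_q\Pi$ converges strongly to

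$$
e\,y_q\,e,\qquad y_q=\sum_{j=1}^{q-1}c_jh_j, \tag{5.2}
$$

where $e,h_1,\dots,h_{q-1}$ are free and each $h_j$ has law $\mu$.

Free cumulants are additive, and compression by a free projection of trace $\theta$ multiplies the $r$th one by $\theta^{r-1}$ [17, Theorem 14.10]. The law $\nu_q$ of (5.2) in the compressed algebra therefore has cumulants $\theta^{r-1}\kappa_r(\mu)\sum_jc_j^r$. The sum vanishes for odd $r$. For even $r$, dominated convergence shows that it tends to $2\sum_{j\ge1}(2\pi j)^{-r}=|B_r|/r!$ as $q\to\infty$.

By Lemma 4.4(b) and Weyl's inequality, the ordered eigenvalues of $iK_{\mathcal V}$ and of the compression of $iK_q$ differ by $O(q^{-1/2})$ with probability tending to one. So the quantile functions of the $\nu_q$ form a uniformly Cauchy sequence. Their limit defines $\nu$, and all claims follow by letting first $n$ and then $q$ tend to infinity. ∎

The measure $\nu$ determines the speed of the cyclic method. This is our second main result.

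THEOREM 5.4 (exact correction to the factor of two). *The following limits hold in probability.*

(a) *Let $\delta=0$ and $c=\int\eta(\eta^2+x^2)^{-1}\,d\nu(x)$. If $k=k_n\to\infty$, then $\|S^k-e^{-ckH}\|\to0$. If $\lambda\to0$, then $N_{\rm rand}/N_{\rm cyc}\to c/\omega$.*

(b) *Let $\delta>0$. If $k\delta\to u\in(0,\infty)$, then $\|S^k\|\to\exp\bigl(-u\eta/(\eta^2+t^2)\bigr)$. Consequently,*

$$
\frac{N_{\rm rand}}{N_{\rm cyc}}\to\frac{\eta}{\omega(\eta^2+t^2)} .
$$

*For $\omega=1$, the two ratios are*

$$
\int\frac{2}{1+4x^2}\,d\nu(x)\qquad\text{and}\qquad\frac2{1+4t^2}.
$$

*Proof.* Choose $\beta$ so that also $k\beta\to\infty$. Lemma 4.4(b), applied to $H'$ and to $H-H'$, shows that $\|M\|$ is bounded and that the compression of $M$ to $\mathcal V$ is $\eta I+K_{\mathcal V}+o(1)$.

Apply Lemma 5.1 with $\gamma=\eta/2$ and $M'=(\eta I+K_{\mathcal V})\oplus\eta I$, relative to $\mathcal V\oplus\mathcal V^\perp$. Since $\|Z\Pi^\perp\|\le(k\beta)^{-1/2}$, we have $Z(M-M')Z=o(1)$. Writing $H_{\mathcal V}$ for the restriction of $H$, we obtain

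$$
S^k=\bigl(e^{-kG}\oplus0\bigr)+o(1),\qquad G=H_{\mathcal V}^{1/2}(\eta I+K_{\mathcal V})^{-1}H_{\mathcal V}^{1/2}. \tag{5.3}
$$

(a) The range $\mathcal E$ of $H_{\mathcal V}$ has dimension $o(n)$. The matrix $H'$ determines $\mathcal V$ and $K_{\mathcal V}$, and given $H'$ the subspace $\mathcal E$ is uniformly distributed in $\mathcal V$. By Lemmata 4.4(a) and 5.3, the compression of $(\eta I+K_{\mathcal V})^{-1}$ to $\mathcal E$ is $cI+o(1)$. Lemma 5.1(a), applied on $\mathcal E$ to the inverse of this compression and to $c^{-1}I$, gives $e^{-kG}=e^{-ckH_{\mathcal V}}+o(1)$. On $\mathcal V^\perp$ we have $e^{-ckH}=o(1)$, so the claim follows from (5.3).

(b) Since $K_{\mathcal V}$ is skew-symmetric and $H_{\mathcal V}\succeq\delta I$,

$$
\operatorname{Re}G\succeq\frac{\delta\eta}{\eta^2+\|K_{\mathcal V}\|^2}\,I .
$$

With (5.3) and Lemma 5.3, this proves the upper bound on $\|S^k\|$.

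For the lower bound fix $s>0$. With probability tending to one, the spectral subspace of $iK_{\mathcal V}$ for $[t-s,t+s]$ has dimension at least a positive constant times $n$. The eigenspace $\mathcal N=\ker(H-\delta I)$ has codimension $o(n)$ in $\mathcal V$. Hence the spectral subspace contains a complex unit vector $v$ such that both $v$ and $(\eta I+K_{\mathcal V})^{-1}v$ lie in the complexification of $\mathcal N$. Then

$$
Gv=\delta(\eta I+K_{\mathcal V})^{-1}v,\qquad\|Gv-zv\|\le Cs\delta,\qquad z=\frac{\delta}{\eta-it}.
$$

Both $G$ and $z$ generate contraction semigroups, so Duhamel's formula gives $\|e^{-kG}v-e^{-kz}v\|\le Csk\delta$. Let $n\to\infty$ and then $s\to0$.

In both cases the statements about iteration counts follow from monotonicity in $k$ and (3.3). ∎

COROLLARY 5.5. *Let $L_\mu=\max\operatorname{supp}\mu$, and let $v_\mu$ be the variance of $\mu$. Then*

$$
\max\Bigl\{\sqrt{\frac{\theta v_\mu}{12}},\ \frac{\theta^2(L_\mu-1)}{2\pi}\Bigr\}\le t\le\frac{L_\mu}{2\pi}+\sqrt{\frac{v_\mu}3}.
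$$

*In particular, for $\omega=1$ both ratios in Theorem 5.4 are strictly below $2$. As $\theta\to1$, the factor $(1+4t^2)/2$ by which the cyclic method is slower in case* (b) *is asymptotic to $L_\mu^2/(2\pi^2)$.*

*Proof.* The first lower bound is the standard deviation of $\nu$, which is positive. Since $\sum_jc_j=0$, we may replace each $h_j$ in (5.2) by $h_j-1$. By freeness, the conditional expectation of $ey_qe$ onto the von Neumann algebra of $h_1$ is $\theta^2c_1(h_1-1)$. Conditional expectations are contractions and $c_1\to1/(2\pi)$, which gives the second lower bound.

Centered free self-adjoint elements satisfy $\|\sum a_j\|\le\max\|a_j\|+2(\sum\tau(a_j^2))^{1/2}$ [24]. Together with $\sum_jc_j^2\to1/12$, this gives the upper bound. For the last claim, note that $v_\mu\le L_\mu$ and $L_\mu\ge1/(1-\theta)$. ∎

The example of Sun and Ye [22] has $L\approx n$ and a slowdown of order $n^2$. Corollary 5.5 shows that the same quadratic dependence on $L$ occurs in generic coordinates, for every weakly regularized spectrum of small relative rank.

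*Example* 5.1 (ridge regression). Let $H=A^TA+\delta I$, where $A$ is $m\times n$ with independent $N(0,1/m)$ entries, $n/m\to\alpha>1$, and $0<\delta\to0$. We condition on the eigenvalues, which almost surely have no outliers. Here $\mu$ is the Marchenko–Pastur law, $\theta=1-1/\alpha$, and $\kappa_r(\mu)=\alpha^{r-1}$. Thus $\nu$ is closely related to the free tangent law of Ejsmont and Lehner [7].

By (5.1), the inverse of the Cauchy transform of $\nu$ is

$$
w\mapsto\frac1w+\sum_{r\text{ even}}\kappa_r(\nu)w^{r-1}=\frac\alpha{2v}-\frac12\cot v,\qquad v=\frac{(\alpha-1)w}2 .
$$

On $0<v<\pi$ this function decreases from $+\infty$ until its unique critical point. The Cauchy transform therefore extends real analytically to the right of the critical value, and it is singular there. So the critical value is $t$, which gives the parametrization

$$
\alpha=\frac{v^2}{\sin^2v},\qquad t=\frac{v-\sin v\cos v}{2\sin^2v},\qquad0<v<\pi .
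$$

Being a minimum of functions that increase with $\alpha$, the edge $t$ increases with $\alpha$. It equals $1/2$ when $v=\sin v\,(\sin v+\cos v)$, that is, at $v=1.2060\ldots$ and $\alpha=1.6665\ldots$. For $\omega=1$, the cyclic method is asymptotically faster below this aspect ratio and slower above it.

**5.3. Arbitrary condition numbers.** The Fourier argument in Lemma 5.3 also determines the rate when the problem is not ill conditioned.

THEOREM 5.6. *Let $p$ be fixed, and let $H$ be generic with spectrum $\mu$, with no outliers and with $\operatorname{supp}\mu\subset(0,\infty)$. Let $h_0,\dots,h_{p-1}$ be free with law $\mu$, and let $\zeta=e^{2\pi i/p}$. Then, with the inner limit taken in probability and $\sup\emptyset=0$,*

$$
\lim_{k\to\infty}\lim_{n\to\infty}\|S^k\|^{1/k}=\sup\Bigl\{|s|^p:\ s^p\notin\{0,1\},\ \ \frac1\omega\in\operatorname{spec}\Bigl(\frac1p\sum_{j=0}^{p-1}\frac{h_j}{1-s\zeta^j}\Bigr)\Bigr\}.
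$$

*Proof.* Since $H_<$ is nilpotent, $S$ is a polynomial in $H^{1/2}$ and the $P_a$. By Lemma 5.2, the left side is the spectral radius of its strong limit. We keep the same letters for the limits.

The operator $z-S$ is invertible if and only if

$$
(z-1)M+H=\frac{z-1}\omega+zH_<+(H-H_<)
$$

is invertible, and this is the case for $z=1$. Let $z=s^p\notin\{0,1\}$, and conjugate by $\sum_as^{-a}P_a$. The last two terms become $\sum_{a,a'}s^{(a'-a)\bmod p}P_aHP_{a'}$. By the discrete Fourier transform, the whole operator becomes

$$
(1-z)\Bigl(\frac1p\sum_{j=0}^{p-1}\frac{U^jHU^{-j}}{1-s\zeta^j}-\frac1\omega\Bigr).
$$

The operators $U^jHU^{-j}$ are free by Lemma 5.2. ∎

Spectra of sums of free elements can be studied through scalar equations; see Lehner [13].

## 6. Concluding remarks.

On slowly converging problems, the randomized method follows the subgradient flow at speed $\omega$. The speed of the cyclic method is decided by the compression of the triangular part of the Hessian to the eigenspace of the small eigenvalues. The symmetric part of this compression produces the factor of two. The skew-symmetric part averages out when the eigenspace is delocalized, and it slows the method down by a computable amount when a generic Hessian has a large null space.

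The global results require the smooth part of the objective to be quadratic. For a general twice continuously differentiable objective with a nondegenerate minimizer, linearization transfers the iteration counts to starting points near the minimizer, but we have no global statement. The powers of $\log n$ in Theorem 4.2 have not been optimized. It also remains open whether Theorem 5.4 extends to deterministic incoherent matrices in a random order, and what replaces it in the presence of constraints.
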